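# The Complexity of L-Estimation for Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The trimmed mean of regression quantiles proposed by Koenker and Portnoy is an integral along the solution path of a parametric linear program. It is shown that, when the number $p$ of parameters may grow with the sample size $n$, exact evaluation of this estimator is #P-hard. Hardness persists when the responses are i.i.d. from a regular distribution that can be simulated, such as the normal, on specially constructed, nearly balanced designs with $p=n^{\nu+o(1)}$, for any rational $\nu\in(1/2,1)$. On such designs the regression quantile process can take $\exp\{cp^2/(n\log n)\}$ values. Conversely, if each of $N$ distinct design rows is replicated at least $R$ times and $p(N-p+1)\log n=o(R)$, then under regular i.i.d. errors the trimmed process takes polynomially many values, in probability. The power of $R$ in this condition cannot be raised.

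KEYWORDS: Regression quantiles, L-estimation, trimmed mean, parametric linear programming, #P-hardness.

## 1. Introduction

Lower bounds are established for the cost of computing L-estimators in the linear model. They rest on a construction in which the regression quantile process evaluates a prescribed Boolean circuit at all of its inputs.

The model is

$$y=X\beta+u, \tag{1.1}$$

where $X$ is an $n\times p$ matrix of rank $p$ whose first column consists of ones. For $0<\theta<1$, a regression quantile $\hat\beta(\theta)$ of Koenker and Bassett (1978) is any solution of

$$\min_{b\in\mathbf R^p}\sum\rho_\theta(y_i-x_ib),\qquad \rho_\theta(u)=\theta u^++(1-\theta)u^-. \tag{1.2}$$

Koenker and Portnoy (1986), hereafter KP, proved for fixed $p$ the asymptotic normality of the estimators $\int J(\theta)\hat\beta(\theta)\,d\theta$ with bounded $J$ vanishing near 0 and 1. Their principal example is

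$$\tilde\beta_\alpha=(1-2\alpha)^{-1}\int_\alpha^{1-\alpha}\hat\beta(\theta)\,d\theta. \tag{1.3}$$

They were led to it by the poor behavior of the trimmed least squares estimator of Ruppert and Carroll (1980), particularly for large $p$. Part of their case was computational. They observed that (1.2) has about $O(n)$ distinct solutions as $\theta$ varies, each a simplex pivot away from the last, so that (1.3) is a short sum.

Later work has supported this view for fixed $p$. Portnoy (1991) showed under regularity conditions that the number of solutions is $O_p(n\log n)$. Chernozhukov, Fernández-Val and Melly (2022) give fast algorithms for grids of quantiles.

General parametric linear programs, however, can have exponentially long paths (Murty, 1980), as can the lasso (Mairal and Yu, 2012). The closest predecessor of our work is Disser and Skutella (2019). They proved that it is NP-hard to decide whether a parametric linear program ever uses a given variable, and to find the average arrival time of an earliest arrival flow. In all of these examples the whole of the data is chosen adversarially. Noise often destroys such examples: see Spielman and Teng (2004), and Li and Singer (2018) for the lasso with a perturbed design. They therefore leave open what happens in model (1.1), where the design is fixed and the response is random.

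We show that evaluating (1.3) exactly is as hard as counting the inputs accepted by a circuit, a #P-complete problem (Valiant, 1979). This remains so with i.i.d. normal errors, with all leverages at most $(1+o(1))p/n$, and with $p$ as small as $n^{1/2+\delta}$. Trimmed least squares, by contrast, needs only two linear programs and one least squares fit. The lower bounds concern exact or very accurate evaluation; moderate accuracy can be had by sampling $\theta$ at random.

Several ingredients are borrowed. Weak triangular coupling goes back to Klee and Minty (1972), and the simulation of circuits by linear programs to Dobkin, Lipton and Reiss (1979). Iterated tent maps are used as in Telgarsky (2016). We also use the fact that the bias of an average of sample quantiles dominates its noise once the number of samples exceeds their size; compare Volgushev, Chao and Cheng (2019). Here that bias forces random data into a prescribed order.

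Section 2 gives an exact formula for one coordinate of $\hat\beta(\theta)$ on our designs. Section 3 derives the lower bounds. Section 4 proves a polynomial upper bound on the number of solutions for more heavily replicated designs.

## 2. A Circuit Representation for Regression Quantiles

From now on $x_1,\dots,x_N$ denote the distinct rows of $X$. The $R_i$ observations at $x_i$ form *cell* $i$, and their ordered responses are $y_{i(1)}\le\dots\le y_{i(R_i)}$. We write $R=\min R_i$, $d=N-p$ and $\mu_i=x_ib$.

By the subgradient condition, $b$ solves (1.2) if and only if there are numbers $t_i$ with

$$\#\{k:y_{i(k)}<\mu_i\}\le t_i\le\#\{k:y_{i(k)}\le\mu_i\}, \tag{2.1}$$

$$\sum_i(t_i-R_i\theta)x_i=0. \tag{2.2}$$

A vector $t$ that certifies one solution certifies every solution, because each cellwise subgradient inequality between two solutions must be an equality. In particular, if $t_i$ is not an integer, every solution has $\mu_i=y_{i(\lceil t_i\rceil)}$.

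Our designs are specified by integers $R\ge1$ and $M\ge2$, a strictly lower triangular $d\times d$ matrix $A$ whose columns sum to zero, and an index $o$ for which column $o$ of $A$ vanishes. Put $D=2R+1$. There are $d$ *blocks*, each made of $M$ "plus" cells of size $R+1$ and $M$ "minus" cells of size $R$. Let $\bar\mu_j^+$ and $\bar\mu_j^-$ be the averages of $\mu_i$ over the two halves of block $j$. The model consists of all $\mu$ such that, for some $\gamma\in\mathbf R^d$,

$$\bar\mu_j^\pm=\gamma_j\mp(A'\gamma)_j,\qquad j=1,\dots,d. \tag{2.3}$$

As coordinates of $b$ we take $b_1=\gamma_o$, the differences $\gamma_j-\gamma_o$ for $j\neq o$, and $M-1$ of the deviations $\mu_i-\bar\mu_j^\pm$ in each half block. Since $A'1=0$, the first column of $X$ consists of ones. The dimensions are

$$n=dMD,\qquad N=2dM,\qquad p=d(2M-1). \tag{2.4}$$

Let $q_{j,2k-1}$ be the average of $y_{i(k)}$ over the plus cells of block $j$, and $q_{j,2k}$ the same average over its minus cells. Set $q_{j,0}=-\infty$ and $q_{j,D+1}=\infty$. Fix $0\le\alpha<1/2$ and an integer $H\ge2$. The only condition on the responses in this section is that these averages interlace:

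**Y:** For some $\Delta>0$, $\ \Delta\le q_{j,r+1}-q_{l,r}\le H\Delta$ for all blocks $j,l$ and all $1\le r<D$ with $D\alpha-2\le r\le D(1-\alpha)+2$.

Let $\Lambda(T)$ be the distance from $T$ to the nearest even integer, and define recursively

$$T_j=D\theta+\sum_{l<j}A_{jl}\,[\Lambda(T_l)-\theta]. \tag{2.5}$$

*Lemma 2.1* Assume Y, and that $\sum_j|A_{jl}|\le1/(2H)$ for all $l$. Let $\theta\in[\alpha,1-\alpha]$ be such that $0<T_j<D$ and $|T_j-D\theta|<1/2$ for all $j$, and $T_o$ is not an integer. Then every solution of (1.2) has $b_1=q_{o,\lceil T_o\rceil}$.

*Proof.* Give each plus or minus cell of block $j$ the value $t_j^\pm=[T_j\pm\Lambda(T_j)]/2$. For every $\mu$ satisfying (2.3),

$$\sum_i(t_i-R_i\theta)\mu_i=M\sum_j\big\{(T_j-D\theta)\gamma_j-[\Lambda(T_j)-\theta](A'\gamma)_j\big\}=0$$

by (2.5). This is (2.2), and it remains to find a $\mu$ in the model satisfying (2.1).

Let $r_j=\lceil T_j\rceil$. If $r_j=2k-1$, then $t_j^+\in(k-1,k]$ and $t_j^-=k-1$, and we call the plus half *active*. If $r_j=2k$, then $t_j^-\in(k-1,k]$ and $t_j^+=k$, and the minus half is active. On the active half (2.1) is met by $\mu_i=y_{i(k)}$, with average $q_{j,r_j}$. On the other half each $\mu_i$ may lie anywhere between two consecutive order statistics, so that any average in $[q_{j,r_j-1},q_{j,r_j+1}]$ is attainable.

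The active halves satisfy (2.3) if we solve, backwards in $j$,

$$\gamma_j=q_{j,r_j}-(-1)^{r_j}(A'\gamma)_j .$$

The $r_j$ take at most two consecutive values. By Y the numbers $q_{j,r_j}$ therefore lie in an interval of length $H\Delta$; let $q^*$ be its midpoint. Since $A'1=0$,

$$\|\gamma-q^*1\|_\infty\le H\Delta/2+\|A'\gamma\|_\infty,\qquad \|A'\gamma\|_\infty\le\|\gamma-q^*1\|_\infty/(2H).$$

Hence $\|A'\gamma\|_\infty\le\Delta/2$. The average that (2.3) requires of the inactive half is thus within $\Delta$ of $q_{j,r_j}$, and it is attainable by Y.

So $t$ certifies a solution. It is not an integer on the active half of block $o$, and $(A'\gamma)_o=0$ for every $\gamma$. Consequently all solutions have $\gamma_o=q_{o,r_o}$. □

Let $\chi$ be a Boolean circuit with $m$ inputs, built from binary AND gates and NOT gates. Write $|\chi|$ for its number of inputs and gates, and $\pi(\chi)$ for the fraction of strings that it accepts.

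For $0<\tau<1$ put $\tau_1=\tau$ and $\tau_{k+1}=2\min(\tau_k,1-\tau_k)$. The string $(I(\tau_k>1/2))_{k\le m}$ is constant on each open dyadic interval of length $2^{-m}$, and every string belongs to exactly one such interval. Let $\chi(\tau)$ be the output of the circuit on this string, and set $\chi(\tau)=0$ outside $(0,1)$. Then $\int\chi(\tau)\,d\tau=\pi(\chi)$.

Finally, let $a_k=k/D$ for even $k$ and $a_k=1-k/D$ for odd $k$, and put

$$\eta=\frac1{8H},\qquad\lambda=1+\eta\Big(1-\frac1D\Big),\qquad\ell_k=\frac{\eta a_k}{\lambda}.$$

The set of $\theta$ with $0<(-1)^k(D\theta-k)<\ell_k$ is called *window* $k$. We can now state the representation.

*Theorem 2.1* Given $\chi,R,M$, a design of the form (2.3) with the following property can be constructed in time polynomial in $|\chi|,R,M$. If the responses satisfy Y, then for all but finitely many $\theta\in[\alpha,1-\alpha]$ every solution of (1.2) has

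$$\hat\beta_1(\theta)=q_{\lceil D\theta\rceil}-\sum_{k=1}^{D-1}(-1)^k(q_{k+1}-q_k)\,\chi\!\left(\frac{(-1)^k(D\theta-k)}{\ell_k}\right), \tag{2.6}$$

where $q_r=q_{o,r}$. The number of blocks does not depend on $R$ or $M$, and $|\chi|\le d=O(|\chi|^2)$. For the circuit that simply outputs its last input, $d=O(m)$. The entries of $X$ are bounded rationals with a common denominator of order $O(n^2)$. The constants depend only on $H$.

*Proof.* Lemma 2.2 below supplies matrices $W_1,\dots,W_L$ with bounded integer entries. The recursion $g^{(r)}=W_r|g^{(r-1)}|$, with absolute values taken coordinatewise, leads from a pair $g^{(0)}$ to a scalar $g^{(L)}$ whose sign encodes $\chi$. Let $G$ be the total number of coordinates of $g^{(0)},\dots,g^{(L)}$. Take $K=C_0HG$, with $C_0$ a large absolute integer, so that the absolute row sums of each $K^{-1}W_r$ are at most $1/4$.

Let $k$ be the integer nearest to $D\theta$, and introduce the local variables

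$$s=(-1)^k(D\theta-k),\qquad z_j=(-1)^k(T_j-k),\qquad w_j=(-1)^k[\Lambda(T_j)-\theta].$$

Then (2.5) reads $z_j=s+\sum_{l<j}A_{jl}w_l$, and

$$w_j=|z_j|-a_k-s/D\qquad\text{whenever }|z_j|\le1. \tag{2.7}$$

We define $A$ by giving each $z_j-s$ as a linear form in the earlier $w_l$. The forms do not depend on $k$. There are four kinds of blocks, in this order.

(i) $K$ blocks with $z_j=s$. Let $w_{\rm I}$ be the average of their $w_j$, and put $e=-\eta w_{\rm I}$.

(ii) $K$ blocks with $z_j=s-e$. Let $w_{\rm II}$ be the average of their $w_j$, and put $\bar s=(w_{\rm I}-w_{\rm II}+e)/2$ and $s'=s-\bar s$.

(iii) $G$ blocks with $z_j=s'+\tilde g_j$, one for each coordinate of the vectors

$$\tilde g^{(0)}=(\lambda\bar s,\ e-\bar s),\qquad\tilde g^{(r)}=K^{-1}W_rv^{(r-1)},\qquad\text{where } v_j=w_j-w_{\rm I}+\bar s .$$

The last of these blocks is $o$.

(iv) For each preceding block, a twin whose row of $A$ is the negative of that block's row.

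The twins make the column sums zero, and column $o$ vanishes. The rows (ii) contribute at most $\eta$ to any absolute column sum, and the entries of the rows (iii) are $O(1/K)$. The absolute column sums are therefore at most $2\eta+O(G/K)\le1/(2H)$. All entries are multiples of $1/(128H^2DK^2)$, and $d=2(2K+G)$. This gives the assertions about size.

We next evaluate the recursion. By (2.7), $e=\eta(a_k+s/D-|s|)$. Thus $s-e$ is negative for $s<0$ and equals $\lambda(s-\ell_k)$ for $s\ge0$. Since $\bar s=(|s|-|s-e|+e)/2$, there are three cases:

| | $\bar s$ | $s'$ | $\tilde g^{(0)}$ |
|---|---|---|---|
| $s<0$ | $0$ | $s$ | $(0,\ e)$ |
| $0<s<\ell_k$ | $s$ | $0$ | $\lambda(s,\ \ell_k-s)$ |
| $s>\ell_k$ | $e$ | $\lambda(s-\ell_k)$ | $(\lambda e,\ 0)$ |

In each case $|s|-\bar s=|s'|$, so (2.7) gives

$$v_j=|s'+\tilde g_j|-|s'|. \tag{2.8}$$

In particular $|v_j|\le|\tilde g_j|$. Since $|\bar s|\le|e|$, induction along the blocks gives $|\tilde g_j|\le2|e|$ and $|z_j-s|\le3|e|$. Moreover

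$$|e|=\eta\,|\Lambda(D\theta)-\theta|\le\eta\min(1,\,D\theta,\,D-D\theta).$$

These bounds justify the use of (2.7) at each step of the induction. They also give $0<T_j<D$ and $|T_j-D\theta|<1/2$ for all blocks, twins included.

Inside window $k$ we have $s'=0$ and $v_j=|\tilde g_j|$. Hence $z_o=K^{-L}g^{(L)}$, computed from $g^{(0)}=\lambda(s,\ell_k-s)$. By Lemma 2.2, apart from finitely many $s$, this is negative if $\chi(s/\ell_k)=1$ and positive otherwise.

Outside the window, one coordinate of $\tilde g^{(0)}$ vanishes, so the exact recursion started from $g^{(0)}=\tilde g^{(0)}$ ends at $g^{(L)}=0$. By (2.8), $v_j$ differs from $|\tilde g_j|$ by at most $2|s'|$. The errors $E_r=\|\tilde g^{(r)}-K^{-r}g^{(r)}\|_\infty$ therefore satisfy

$$E_0=0,\qquad E_r\le(E_{r-1}+2|s'|)/4 .$$

It follows that $|\tilde g_o|\le\frac23|s'|$, so $z_o$ has the sign of $s'$, which is that of $s$.

Thus $T_o$ and $D\theta$ lie on the same side of $k$, except when $\theta$ is in window $k$ and the circuit accepts. In that case $\lceil T_o\rceil=\lceil D\theta\rceil-(-1)^k$. Lemma 2.1 now yields (2.6). □

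*Lemma 2.2* From $\chi$ one can construct in polynomial time integer matrices $W_1,\dots,W_L$, with entries bounded by an absolute constant and with between $|\chi|$ and $O(|\chi|^2)$ rows in all, such that the recursion $g^{(0)}=(\xi_1,\xi_2)$, $g^{(r)}=W_r|g^{(r-1)}|$ ends in a scalar with these properties.

(a) If $\xi_1\xi_2=0$, then $g^{(L)}=0$.

(b) If $\xi_1,\xi_2>0$ and $\tau=\xi_1/(\xi_1+\xi_2)$ is not a multiple of $2^{-m}$, then $g^{(L)}<0$ when $\chi(\tau)=1$, and $g^{(L)}>0$ when $\chi(\tau)=0$.

For the circuit that outputs its last input, $O(m)$ rows suffice.

*Proof.* We maintain a list of nonnegative numbers, each a linear form in the current $|g^{(r)}|$, beginning with $|\xi_1|,|\xi_2|$. Let the next layer consist of the entries of the list and some of their differences $a-b$. Then

$$a,\qquad|a-b|,\qquad\max(a,b),\qquad\min(a,b),\qquad(a-b)^+$$

are linear forms in $|a|,|b|,|a-b|$ with coefficients in $\{0,\pm\frac12,1\}$. Doubling the whole list at each step makes the coefficients integers and affects no signs or ratios. We carry $|\xi_1|,|\xi_2|$ along throughout.

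Represent a truth value by a pair $(P,Q)$ with exactly one positive entry, which is $P$ for "true". If $a/(a+b)=\tau_k$, then $((a-b)^+,(b-a)^+)$ represents input $k$, and the pair $(2\min(a,b),|a-b|)$ has the corresponding ratio $\tau_{k+1}$. So $m$ layers produce the inputs. NOT interchanges $P$ and $Q$, and AND is $(\min(P,P'),\max(Q,Q'))$. If $(P,Q)$ represents the output, finish with

$$g^{(L)}=\min(Q,|\xi_1|,|\xi_2|)-\min(P,|\xi_1|,|\xi_2|).$$

This has properties (a) and (b). With one layer per gate there are $|\chi|+O(1)$ layers, each of width $O(|\chi|)$. If only the last input is needed, the width is bounded. □

## 3. Lower Bounds for L-estimators

Let $\alpha$ be rational and let $H$ be a multiple of its denominator. On the scale of $D\theta$, each window has an integer endpoint and length less than $1/H$. No window therefore contains $\alpha$ or $1-\alpha$. Integration of (2.6) gives

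$$(1-2\alpha)\tilde\beta_{\alpha,1}=\int_\alpha^{1-\alpha}q_{\lceil D\theta\rceil}\,d\theta-\frac SD\,\pi(\chi),\qquad S=\sum(-1)^k\ell_k(q_{k+1}-q_k), \tag{3.1}$$

where the sum is over the windows contained in $[\alpha,1-\alpha]$. Both $S$ and the integral on the right are found by sorting the cells. The estimator thus reveals $\pi(\chi)$ whenever $S\ne0$, whatever rule is used to choose among multiple solutions of (1.2).

We first choose the responses ourselves. Hardness is meant under polynomial-time Turing reductions.

*Theorem 3.1* Fix a rational $\alpha\in[0,1/2)$.

(a) Computing $\tilde\beta_{\alpha,1}$ exactly is #P-hard, even for bounded integer responses and designs whose entries have $O(\log n)$ bits.

(b) There is a $\delta=\delta(\alpha)>0$ such that a deterministic polynomial-time approximation of $\tilde\beta_{\alpha,1}$ to within $\delta$ on these data would imply promise-BPP = promise-P.

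(c) Let $J$ be an integrable function on $(0,1)$ that is Lipschitz and not identically zero on some open interval. Then computing $\int J(\theta)\hat\beta_1(\theta)\,d\theta$ to within $2^{-B}$, with $B$ given in unary, is #P-hard.

*Proof.* Fix $R$ so large that windows $R$ and $R+1$ lie in $[\alpha,1-\alpha]$, and take $M=2$. Let $q_1=0$, and let $q_{k+1}-q_k$ be 2 for even $k$ and 1 for odd $k$. Put the responses $q_1,q_3,\dots$ in every plus cell and $q_2,q_4,\dots$ in every minus cell. Then Y holds.

The reflection $\theta\mapsto1-\theta$ exchanges windows $k$ and $D-k$, which have equal lengths and opposite parities. So $S$ is the sum of $\ell_k$ over the even windows in $[\alpha,1-\alpha]$, a positive constant that does not depend on $\chi$. Now (3.1) proves (a). It also proves (b), since approximating $\pi(\chi)$ to within $1/10$ decides any promise-BPP problem.

For (c), use Theorem 2.1 with $\alpha=0$ and $H=2$. Choose $R$ and $k$ so that $J$ is Lipschitz and nonzero on the closure of window $k$. Consider two sets of responses as above, whose gaps differ only in that $q_{k+1}-q_k$ is 1 in one and 2 in the other. Take the difference of the two estimates, and subtract the same difference for a circuit that never accepts. By (2.6) the result is a known nonzero multiple of

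$$\int_0^1J\big([k+(-1)^k\ell_k\tau]/D\big)\,\chi(\tau)\,d\tau .$$

Prefix $l$ new inputs to $\chi$ and require them all to be zero. This replaces $\chi(\tau)$ by $\chi(2^l\tau)$, and the integral becomes $2^{-l}[J(k/D)\pi(\chi)+O(2^{-l})]$. Divide by the same quantity for a circuit that always accepts. With $l=m+O(1)$ and $B=2m+O(1)$, the ratio determines $\pi(\chi)$. □

We now let the responses be random. Assume that $0<\alpha<1/2$ and that the errors are i.i.d. with distribution function $F$. We take $\beta=0$. By equivariance this does not affect the number of solutions, and it can only make the computational problem easier. *Rounded* responses are rounded to $\lceil\log_2n\rceil$ binary places. The conditions on $F$ are:

**F1:** $F$ has a density $f$ which, for some $0<\epsilon<\alpha$, is bounded and bounded away from zero on $[F^{-1}(\epsilon),F^{-1}(1-\epsilon)]$.

**F2:** A rounded draw from $F$ can be simulated, to within $n^{-2}$ in total variation, in time polynomial in $n$.

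The normal, Student and Cauchy laws used in the experiments of KP satisfy both. Below, $c$ and $C$ denote positive constants that may depend on $F$, $\alpha$ and the exponent $\nu$.

We use the Dvoretzky–Kiefer–Wolfowitz inequality in the form of Massart (1990): the empirical distribution function $F_R$ of $R$ i.i.d. observations satisfies

$$P\{\sup|F_R-F|>v\}\le2e^{-2Rv^2}. \tag{3.2}$$

In particular a uniform order statistic $U_{k:R}$ satisfies $P\{|U_{k:R}-k/R|>v\}\le2e^{-2Rv^2}$. A Lipschitz function of $U_{k:R}$ is therefore sub-Gaussian with variance parameter $O(1/R)$.

*Theorem 3.2* Assume F1, and fix rationals $\alpha\in(0,1/2)$ and $\nu\in(1/2,1)$. There is a family of designs, each with cells of sizes $R$ and $R+1$ and all leverages at most $(1+o(1))p/n$, with

$$p=n^{\nu+o(1)},\qquad R=n^{1-\nu+o(1)},\qquad d=n^{2\nu-1+o(1)}, \tag{3.3}$$

for which the following hold.

(a) Along a sequence of these designs, with probability tending to one, every selection $\hat\beta(\theta)$ takes at least $\exp\{cp^2/(n\log n)\}$ values on $[\alpha,1-\alpha]$.

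(b) Assume also F2. Suppose that a randomized polynomial-time algorithm computes $\tilde\beta_{\alpha,1}$ for the rounded responses, on each of these designs, with probability at least $2/3$ over the errors and its own randomization. Then $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$.

(c) Assume also F2. Suppose that an algorithm attains any prescribed error $\delta$, in the same sense, in time $n^{O(1)}\delta^{-a}$. Then circuit satisfiability can be decided in randomized time $2^{am}|\chi|^{O(1)}$. In particular, $a<1$ would refute the randomized strong exponential time hypothesis.

*Proof.* For each circuit use Theorem 2.1 with

$$R=\lceil d^{(1-\nu)/(2\nu-1)}\rceil,\qquad M=C_1R\lceil\log_2(dR)\rceil,$$

where the integers $H$ and $C_1$ are chosen below. Then (2.4) gives (3.3) and $d\asymp p^2/(n\log n)$. An observation in a cell of size at least $R$ has leverage at most $1/R$, and $p/n\sim1/R$.

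We first show that Y holds with probability tending to one, for both exact and rounded responses. Take a uniform sample of size $R+1$ and its subsample of the first $R$ points. Put $U_{2k-1}=U_{k:R+1}$ and $U_{2k}=U_{k:R}$. Then $U_1\le\dots\le U_D$, and

$$E(U_{2k}-U_{2k-1})=\frac{k}{(R+1)(R+2)},\qquad E(U_{2k+1}-U_{2k})=\frac{R+1-k}{(R+1)(R+2)} .$$

For the indices occurring in Y both expectations are of exact order $1/R$, and $U_r$ leaves $[\epsilon,1-\epsilon]$ with probability at most $2e^{-cR}$.

Let $\psi$ equal $F^{-1}$ on $[\epsilon,1-\epsilon]$ and be extended continuously by constants. By F1, $\psi$ is Lipschitz and its slope is bounded below on that interval. So for large $R$ the numbers $\bar q_r=E\psi(U_r)$ satisfy

$$c_1/R\le\bar q_{r+1}-\bar q_r\le c_2/R, \tag{3.4}$$

with $c_1,c_2>0$ depending only on $F$ and $\alpha$.

Outside an event of probability at most $2ne^{-cR}$, every relevant $q_{j,r}$ is an average of $M$ independent copies of $\psi(U_r)$. Such an average deviates from $\bar q_r$ by more than $c_1/(8R)$ with probability at most $2e^{-cM/R}$. For large $C_1$, the sum of these probabilities over the at most $dD$ pairs $(j,r)$ tends to zero. Rounding changes $q_{j,r}$ by at most $1/n=o(1/R)$. Thus Y holds with $\Delta=c_1/(2R)$ and any $H\ge1+2c_2/c_1$. We take such an $H$ that is a multiple of the denominator of $\alpha$.

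For (a), let $\chi$ output its last input, so that $m\ge cd$. The function $\chi(\tau)$ changes value $2^{m-1}$ times in $(0,1)$. By (2.6), $\hat\beta_1(\theta)$ does the same in a window near $\theta=1/2$. The objective in (1.2) is affine in $\theta$, so the set of $\theta$ at which a given $b$ is optimal is an interval. Each change therefore produces a new vector, which proves (a).

For (b) and (c) we need $|S|\ge n^{-2}$, with probability tending to one, for the rounded responses. Let $r$ be the even member of $\{R,R+1\}$. The coefficient of $q_r$ in $S$ is $-(\ell_{r-1}+\ell_r)$, which is bounded away from zero. Choose one minus cell of block $o$, and condition on all order statistics of all cells except number $r/2$ of this cell. On the uniform scale, the remaining one is uniformly distributed between its neighbors. With probability tending to one, the neighbors lie in $[\epsilon,1-\epsilon]$ and are at least $1/(R\log R)$ apart. The event $|S|\le1/(Mn)$ then confines it to an interval of length $O(1/n)$. This has conditional probability $O(R\log R/n)\to0$, as required.

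Given a circuit, padded if necessary to a sufficiently large size, construct its design and simulate rounded responses by F2. When Y holds and $|S|\ge n^{-2}$, equation (3.1) shows that knowledge of $\tilde\beta_{\alpha,1}$ to within

$$\delta=2^{-m-2}n^{-3}$$

determines the integer $2^m\pi(\chi)$. The supposed algorithm thus gives the correct count with probability at least $2/3-o(1)$. Independent repetition and a majority vote complete the proof of (b) and (c). □

*Remark.* One linear combination of $\tilde\beta_\alpha$ is always easy to compute. Let $V(\theta)$ be the minimum in (1.2), and let $\bar x$ and $\bar y$ be the sample means. Then $V'(\theta)=n[\bar y-\bar x\hat\beta(\theta)]$ almost everywhere, so $\bar x\tilde\beta_\alpha$ is obtained from $V(\alpha)$ and $V(1-\alpha)$. The intercept can therefore be recovered from the slopes, and exact computation of the slope vector is equally hard.

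*Remark.* If $\hat\beta_1(\theta)$ varies over an interval of length $B$, then its average at $O(B^2/\delta^2)$ independent uniform points of $[\alpha,1-\alpha]$ is within $\delta$ of $\tilde\beta_{\alpha,1}$ with probability at least $2/3$. Theorem 3.2(c) shows, under the hypothesis stated there, that no method can replace the power of $1/\delta$ by a power of $\log(1/\delta)$. Theorem 3.1(b) shows that removing the randomness, for arbitrary data, would derandomize all of BPP.

## 4. Heavily Replicated Designs

The designs of Theorem 3.2 have

$$p(d+1)=R^{(3\nu-1)/(1-\nu)+o(1)},$$

and the exponent decreases to 1 as $\nu$ decreases to $1/2$. We now show that exponentially long paths do not occur below this exponent. Throughout the section, $0<\alpha<1/2$, the errors are i.i.d. and satisfy F1, and $\beta=0$. The designs are arbitrary apart from the condition

**X:** $p(d+1)\log n=o(R)$.

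Since $N\le p(d+1)$, this implies $N\log n=o(R)$. No assumption is made on the size of the rows or on the conditioning of $X$.

*Lemma 4.1* Under X and F1, $\max_i|t_i/R_i-\theta|\to0$ in probability, uniformly over $\theta\in[\alpha,1-\alpha]$ and over all solutions of (2.1) and (2.2).

*Proof.* By (3.2), with probability at least $1-2/n$, all these solutions satisfy $t_i/R_i=F(\mu_i)+e_i$ with $e_i^2\le(\log n)/R_i$. Put $\xi=F^{-1}(\theta)$. Because the model has an intercept, (2.2) gives

$$\sum_iR_i\,[F(\mu_i)-\theta+e_i](\mu_i-\xi)=0 .$$

A term can be negative only if $|F(\mu_i)-\theta|\le|e_i|$, and then it is at least $-C\log n$ by F1. So every term is at most $CN\log n=o(R)$. On the other hand, a term in which $|F(\mu_i)-\theta|$ exceeds a fixed positive number is at least a positive multiple of $R$. □

*Theorem 4.1* Under X and F1, the lexicographically smallest solution of (1.2) takes $O_p(n^2p^3(d+1))$ values as $\theta$ ranges over $[\alpha,1-\alpha]$. In particular it takes $O_p(n^{7/2})$ values.

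*Proof.* A *state* is a pair $\sigma=(h,k)$, where $h$ is a set of $p$ cells whose rows form a nonsingular matrix $X_h$, and $k\in\mathbf Z^N$. Let $E_\sigma$ be the event that the plane through the responses $y_{i(k_i+1)}$, $i\in h$, has exactly $k_i$ responses strictly below it in every cell $i$. Put $P_\sigma=P(E_\sigma)$. Almost surely no plane passes through more than $p$ observations, so each basic solution has exactly one state.

Call $k$ *central* if every $k_i/R_i$ lies between $(\epsilon+\alpha)/2$ and $1-(\epsilon+\alpha)/2$. By Lemma 4.1 it suffices to count solutions with central states.

To remove degeneracy, add $\zeta b$ to the objective, where $\zeta=(\iota,\iota^2,\dots,\iota^p)$ and $0<\iota<1$. Let $t^\sigma(\theta)$ be the solution of

$$\sum_i(t_i-R_i\theta)x_i+\zeta=0,\qquad t_i=k_i\quad(i\notin h), \tag{4.1}$$

and define the nonrandom interval

$$I_\sigma=\{\theta:\ k_i<t_i^\sigma(\theta)<k_i+1\text{ for all }i\in h\}.$$

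For $i\in h$, $t_i^\sigma(\theta)$ is a nonconstant polynomial in $\iota$. We exclude the countably many $\iota$ for which one of these functions of $\theta$ is identically an integer.

For fixed data and $\theta$, the lexicographic solution minimizes the perturbed objective for all small $\iota$. Its state then has $\theta\in I_\sigma$ for all small $\iota$. By Fatou's lemma and Markov's inequality, it is enough to prove, uniformly in $\iota$, that

$$\sum_{\sigma\text{ central},\ I_\sigma\ne\emptyset}P_\sigma\le Cn^2p^3(d+1). \tag{4.2}$$

If $\theta\in I_\sigma$ and $E_\sigma$ occurs, the plane of $\sigma$ is the unique perturbed minimizer. Hence

$$\sum_\sigma P_\sigma\,I(\theta\in I_\sigma)\le1\qquad\text{for every }\theta. \tag{4.3}$$

There are at most $n^{2d}$ choices of $h$ and $(k_i)_{i\notin h}$ in (4.2). For each choice the line $t^\sigma(\theta)$ meets at most $n$ central states. The states with $P_\sigma<n^{-2d-1}$ therefore contribute at most 1. Call the other states in (4.2) *heavy*. We reduce their contribution to (4.3) in two steps, using Lemma 4.2 below.

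First we pass to a state with a long interval. Put

$$\Gamma_h=\max_{i\le N,\ l\in h}|(x_iX_h^{-1})_l|\ge1 .$$

By (4.1), $|dt_l^\sigma/d\theta|\le n\Gamma_h$. Start at a point of $I_\sigma$ and increase $\theta$ by $1/(n\Gamma_h)$. Each coordinate crosses at most one integer, so at most $p+1$ states are met. One of them, $\sigma'=(h,k')$, has

$$|I_{\sigma'}|\ge\frac1{(p+1)n\Gamma_h}.$$

Here $k'=k$ off $h$ and $\|k'-k\|_\infty\le1$. For heavy $\sigma$, Lemma 4.2(a) gives $P_\sigma\le4P_{\sigma'}$. As the coordinates are monotone along the line, each $\sigma'$ is chosen by at most $2p+1$ states $\sigma$. The first coordinate of (4.1) shows that $I_{\sigma'}\subset(0,1)$ for large $n$. Summing over the chosen states $\sigma'$, we obtain

$$\sum_{\sigma\text{ heavy}}P_\sigma\le Cnp^2\int_0^1\sum_{\sigma'}\Gamma_hP_{\sigma'}\,I(\theta\in I_{\sigma'})\,d\theta. \tag{4.4}$$

Next we remove the factor $\Gamma_h$. Fix $\theta$ outside the countable set at which some $t_i^\sigma(\theta)$, $i\in h$, is an integer. The terms with $\Gamma_h=1$ contribute at most 1 to the integrand, by (4.3).

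For any other term choose $i\notin h$ and $l\in h$ attaining $\Gamma_h$, and let $h''=(h\setminus\{l\})\cup\{i\}$. Starting from $t^{\sigma'}(\theta)$, add $v$ to $t_i$ and subtract $v\,x_iX_h^{-1}$ from the coordinates in $h$. This preserves the first equation of (4.1). Choose $v$ so that $t_l$ falls to $k'_l$. By the choice of $(i,l)$, every coordinate moves by less than 1. The integer parts of the new vector thus define a state $\sigma''=(h'',k'')$ with $\theta\in I_{\sigma''}$, where $k''=k'$ off $h''$ and $\|k''-k'\|_\infty\le1$.

Lemma 4.2(b) gives $P_{(h'',k')}\ge c\Gamma_hP_{\sigma'}/n$, which exceeds $n^{-2d-3}$ for large $n$. Lemma 4.2(a) then gives

$$\Gamma_hP_{\sigma'}\le CnP_{\sigma''}.$$

Given $\theta$ and $\sigma''$, the state $\sigma'$ is determined by $i$, $l$ and $k'_i\in\{k''_i,k''_i+1\}$, so there are at most $2pd$ possibilities. By (4.3), the integrand of (4.4) is at most $1+Cnpd$. This proves (4.2).

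Finally, $p(d+1)\le R\le n/p$ for large $n$, so that $p^3(d+1)\le n^{3/2}$. □

*Lemma 4.2* Assume X and F1, and let $n$ be large. Let $\sigma=(h,k)$ have $P_\sigma\ge n^{-2d-3}$, with $k$ within 1 of a central vector in each coordinate.

(a) If $k'=k$ off $h$ and $\|k'-k\|_\infty\le1$, then $P_{(h,k')}\ge P_\sigma/4$.

(b) If $i\notin h$, $l\in h$ and $a=|(x_iX_h^{-1})_l|>0$, then $h''=(h\setminus\{l\})\cup\{i\}$ satisfies $P_{(h'',k)}\ge caP_\sigma/n$.

*Proof.* (a) The event $E_\sigma$ depends only on the cells outside $h$ and on the independent variables $U_i=F(y_{i(k_i+1)})$, $i\in h$. These have Beta$(k_i+1,R_i-k_i)$ laws. Replacing $k$ by $k'$ changes only these laws. Thus $P_{(h,k')}=E[\mathcal L\,I(E_\sigma)]$, where the likelihood ratio $\mathcal L$ satisfies

$$\log\mathcal L=\sum_{i\in h}(k'_i-k_i)\,[\operatorname{logit}U_i-\operatorname{logit}(k_i/R_i)]+O(p/R).$$

Truncate each $U_i$ to $[\epsilon,1-\epsilon]$. By (3.2) this alters the sum with probability at most $2pe^{-cR}$. The truncated summands are independent and sub-Gaussian with variance parameter $O(1/R)$. Their means are $O(1/R)$, by Taylor's formula, because $EU_i-k_i/R_i$ and $\operatorname{Var}U_i$ are both $O(1/R)$. Since $p/R\to0$,

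$$P\{\mathcal L<1/2\}\le Cne^{-cR/p}.$$

By X this is at most $P_\sigma/2$ for large $n$, and (a) follows.

(b) Put

$$B_j(\mu)=\binom{R_j}{k_j}F(\mu)^{k_j}[1-F(\mu)]^{R_j-k_j},\qquad\phi_j(\mu)=\frac{(R_j-k_j)f(\mu)}{1-F(\mu)} .$$

The density of $y_{j(k_j+1)}$ is $B_j\phi_j$. A change of variables, as in the finite-sample density formula of Koenker and Bassett (1978), gives

$$P_\sigma=|\det X_h|\int_{\mathbf R^p}\prod_{j=1}^NB_j(x_jb)\prod_{j\in h}\phi_j(x_jb)\,db .$$

On $E_\sigma$ the fitted value in cell $j$ lies between $y_{j(k_j)}$ and $y_{j(k_j+1)}$. By (3.2), the region where $x_ib$ or $x_lb$ leaves $[F^{-1}(\epsilon),F^{-1}(1-\epsilon)]$ therefore contributes at most $Ce^{-cR}\le P_\sigma/2$. On the remaining region F1 gives $\phi_i(x_ib)/\phi_l(x_lb)\ge c/n$. Since $|\det X_{h''}|=a|\det X_h|$, comparison with the same formula for $(h'',k)$ proves (b). □

*Remark.* For every $\delta>0$, the number of solutions is thus polynomial in probability on all designs with $p(d+1)\log n\le R^{1-\delta}$. Among designs with $p(d+1)\log n\le R^{1+\delta}$, it can be exponential in a power of $n$, and under F2 the trimmed mean is hard in the sense of Theorem 3.2(b).

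When the cells have comparable sizes and $d\le n^\delta$, with $\delta\le1/4$, condition X holds for $p\le n^{1/2-\delta}$. For such nearly saturated designs the exponent $1/2$ in Theorem 3.2(a) is therefore the right one. When the cells have comparable sizes and $d$ is of the order of $p$, condition X becomes $p^3\log n=o(n)$. We do not know whether exponentially long paths occur in that case for $p$ between $n^{1/3}$ and $n^{1/2}$.
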